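# Model-free dimension reduction for regression over polynomial maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X,Y)$ take values in $\mathbb R^p\times[-1,1]$. The predictor $X$ is Gaussian, or has a smooth density bounded above and below with respect to the Gaussian law. The regression function has smoothness $s>0$, and no structure is imposed on it. We prove that, for every polynomial map $\varphi$ of degree $m$ and rank $d$, the conditional expectation $\mathbb E(Y|\varphi(X))$ ranges over a set of metric entropy $O(\varepsilon^{-d/s})$, although it need not be continuous. The constant depends neither on $p$ nor on the coefficients of $\varphi$. We deduce that one estimate $\hat r$ satisfies, for all such $\varphi$ at once,

$$\mathbb E\big(Y-\hat r(X)\big)^2\le \mathbb E\big(Y-\mathbb E(Y|\varphi(X))\big)^2+C\Big(n^{-2s/(2s+d)}+\frac{p^m\log n}{n}\Big),$$

with $C$ independent of $p$. Both remainder terms are optimal, except possibly for the logarithm. The result fails for small ReLU networks, and it fails for Gaussian mixture designs.

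*Index Terms* — Dimension reduction, regression, oracle inequality, metric entropy, Gaussian polynomials.

*AMS Classification* – 62G08, 62H12, 60H07, 14P10.

## 1 Introduction

Consider the prediction of a real response $Y$ from a vector $X\in\mathbb R^p$, given $n$ observations. If the regression function $r(x)=\mathbb E(Y|X=x)$ is only known to have smoothness $s$, the optimal rate is $n^{-2s/(2s+p)}$ (Stone, 1982), which is of no use for large $p$. Dimension reduction replaces $X$ by a $d$-dimensional summary $\varphi(X)$. The best predictor based on this summary, and its risk, are

$$r_\varphi(X):=\mathbb E(Y|\varphi(X)),\qquad R(\varphi):=\mathbb E\big(Y-r_\varphi(X)\big)^2 .$$

One hopes to approach $R(\varphi)$ at the rate $n^{-2s/(2s+d)}$.

For linear summaries (Li, 1991; Cook and Li, 2002) this hope is well founded. If $X$ is Gaussian, then $r_\varphi$ is an average of $r$ over parallel subspaces and inherits its smoothness. Rates in the linear setting are given by Gaïffas and Lecué (2007) and Cadre and Dong (2010).

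Nonlinear reduction is also defined through conditioning alone (Lee, Li and Chiaromonte, 2013), but its minimax theory has relied on a model. Paris (2012) starts from the assumption that $r_\varphi=r$ for some $\varphi$ in a given class. To obtain the rate $n^{-2/(2+d)}$, he further assumes that $r=f\circ\varphi$ with a Lipschitz link $f$, and that the conditional expectation is a Lipschitz function of the map $\varphi$. Smooth links are likewise assumed, or serve as the benchmark, in Juditsky, Lepski and Tsybakov (2009), Baraud and Birgé (2014), Paris (2014), Schmidt-Hieber (2020) and Wu and Maggioni (2026).

There are two obstacles to removing the model. First, nonlinear conditioning destroys smoothness: for a cubic $\varphi$ and an analytic $r$, the function $r_\varphi$ can have jumps. Second, the geometry of $\varphi$ can be exponentially complex in $p$. A cubic can have $2^p$ critical values, and Sard's theorem fails for cubics in infinite dimension (Kupka, 1965; Lerario, Rizzi and Tiberio, 2024).

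We show that, for polynomial maps and Gaussian-type designs, neither obstacle affects the rate. If $r$ has smoothness $s$, then $r_\varphi$ has the metric entropy of an $s$-smooth function of $d$ variables, uniformly in $p$ and $\varphi$ (Theorem 3.1). This yields an oracle inequality with leading constant one, whose benchmark is the best measurable function of the best $d$ polynomial features (Theorem 4.1). The reduction may lose any amount of information. The closest dimension-free results that we know of concern the law of $\varphi(X)$, whose density has in general only a small fractional smoothness (Bogachev, Kosov and Zelenov, 2018; Kosov and Zhukova, 2026).

The main step is an exact factorization, Proposition 6.1. Outside an event of small probability, $\varphi(X)$ is a semialgebraic function of a nondegenerate smooth vector whose dimension does not depend on $p$. We obtain it by correcting an approximate decomposition of the type introduced by Kane (2017). Integration by parts in the sense of Malliavin and the parametrization lemma of Yomdin (1987) and Gromov (1987) then give the entropy bound.

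Section 2 describes the setting. Section 3 contains the entropy bounds, and Section 4 the estimate and its optimality. Examples and counterexamples are given in Section 5. The main proofs are in Section 6, and the lemmas they use are in Section 7.

## 2 Setting and tools for dimension reduction

Let $\gamma$ be the standard Gaussian law on $\mathbb R^p$, and let $\|\cdot\|_\rho$ be the norm of $L^\rho(\gamma)$. The Ornstein–Uhlenbeck semigroup is

$$P_tg(x):=\int g\big(e^{-t}x+\sqrt{1-e^{-2t}}\,y\big)\,\gamma(\mathrm dy),$$

and its generator is $\mathcal L=\Delta-x\cdot\nabla$. Fix $s>0$, $\rho>2$ and $L\ge1$, and put $\bar s:=\lfloor s/2\rfloor+1$. We measure smoothness by the Gaussian Besov ball

$$\mathscr B^s:=\Big\{g:\ |g|\le L,\ \ \|(I-P_t)^{\bar s}g\|_\rho\le Lt^{s/2}\ \text{ for }0<t\le1\Big\}.$$

Section 5.1 shows that such balls contain the bounded Lipschitz functions when $s=1$, and the usual composite models for every $s$.

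**Assumption (A1)** – *We have $|Y|\le1$.*

**Assumption (A2)** – *The variable $X$ has a density $\mu\ge1/L$ with respect to $\gamma$, and both $\mu$ and $r\mu$ belong to $\mathscr B^s$.*

The density $\mu$ is unknown. If $X$ has law $\gamma$, then (A2) only says that $r\in\mathscr B^s$.

Let $\mathscr P_m$ be the space of polynomials of degree at most $m$ on $\mathbb R^p$. The *rank* of a polynomial map is the maximal rank of its Jacobian matrix. For $m,d\ge1$, set

$$\mathscr F_{m,d}:=\big\{\varphi\in\mathscr P_m^N:\ N\ge1,\ \operatorname{rank}\varphi=d\big\}.$$

The rank is at most the dimension of the linear span of the range, which is the notion used by Paris (2012). No bound is put on the coefficients. If $E_\varphi$ denotes conditional expectation given $\varphi$ under $\gamma$, then

$$r_\varphi=E_\varphi(r\mu)/E_\varphi\mu. \tag{2.1}$$

**Constants.** The letters $C$ and $c$ denote positive constants that depend only on $m,d,s,\rho,L$ and on auxiliary exponents fixed in the statement at hand. The word *bounded* refers to such a constant, and *small* means below such a constant. In particular, no constant depends on $p$ or on $\varphi$.

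We use two standard facts about a polynomial $P$ of bounded degree with $\|P\|_2=1$.

* **(G1)** The moments of any fixed order of $P$, of $\mathcal LP$ and of the Hilbert–Schmidt norms of the derivatives of $P$ are bounded. This follows from the Hermite expansion and hypercontractivity.
* **(G2)** We have $\gamma(|P|\le x)\le Cx^c$ for all $x>0$ (Carbery and Wright, 2001).

For a matrix $A$, we write $\lambda(A):=\min_{|a|=1}|A^\top a|$. The image of a signed measure $\nu$ under a map $T$ is $T_*\nu$, and $\|\nu\|_{TV}$ is the total mass of $|\nu|$. Finally, $N(\mathscr G,\varepsilon)$ is the least size of an $\varepsilon$-net of $\mathscr G$ in $L^2(\gamma)$, with centers in $\mathscr G$.

## 3 Complexity of the reduced regression functions

Let $\mathscr M_\varphi$ be the set of all functions $r_\varphi$ obtained from laws satisfying (A1) and (A2).

**Theorem 3.1.** *For all $p$, all $\varphi\in\mathscr F_{m,d}$ and all $0<\varepsilon\le1$,*

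$$\log N\big(E_\varphi\mathscr B^s,\varepsilon\big)\le C\varepsilon^{-d/s}\qquad\text{and}\qquad\log N\big(\mathscr M_\varphi,\varepsilon\big)\le C\varepsilon^{-d/s}.$$

The theorem follows from a statement about a single scale. It says that functions smoothed at scale $\sqrt t$ keep essentially $t^{-d/2}$ degrees of freedom after conditioning.

**Proposition 3.2.** *Let $\beta>0$. For all $p$, all $\varphi\in\mathscr F_{m,d}$ and all $\varepsilon,t\in(0,1]$,*

$$\log N\big(\{E_\varphi P_tu:\|u\|_\rho\le1\},\varepsilon\big)\le C\varepsilon^{-\beta}t^{-d/2}.$$

We also need to discretize $\mathscr F_{m,d}$. A net for the coefficients will not do, because $R$ is discontinuous. For instance, $(x_1,x_1^2+\tau x_2)$ and $(x_1,x_1^2+\tau x_3)$ are close for small $\tau\neq0$ but generate very different $\sigma$-fields. A small subfamily nevertheless exists.

**Proposition 3.3.** *For all $n\ge2$ there is a set $\mathbf F_{m,d}\subset\mathscr F_{m,d}$, of cardinality at most $\exp(Cp^m\log(np))$, with the following property. For each $\varphi\in\mathscr F_{m,d}$, some $\varphi'\in\mathbf F_{m,d}$ satisfies $|R(\varphi)-R(\varphi')|\le1/n$ under every law obeying* (A1) *and* (A2).

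## 4 Fast-rate estimation without a model

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, independent of $(X,Y)$. For each $\varphi\in\mathbf F_{m,d}$, take a minimal net of $\mathscr M_\varphi$ of radius $n^{-s/(2s+d)}$. Let $\mathbf M_{m,d}$ be the union of these nets. Let $\pi$ be the measure that spreads mass $2^{-m-d}$ uniformly over $\mathbf M_{m,d}$, for all $m\ge1$ and $1\le d\le p$.

We use the progressive mixture rule (see Catoni, 2004). For $0\le i\le n$, let $\hat g_i$ be the mean of $g$ under the probability proportional to

$$\pi(g)\exp\Big(-\frac18\sum_{j\le i}\big(Y_j-g(X_j)\big)^2\Big), \tag{4.1}$$

and set $\hat r:=(n+1)^{-1}\sum_{i=0}^n\hat g_i$. This estimate uses $s$, $\rho$ and $L$, but requires no choice of $m$ or $d$.

**Theorem 4.1.** *Suppose that* (A1) *and* (A2) *hold. For all $n\ge2$, all $p,m,d$ and all $\varphi\in\mathscr F_{m,d}$,*

$$\mathbb E\big(Y-\hat r(X)\big)^2\le R(\varphi)+C\Big(n^{-2s/(2s+d)}+\frac{p^m\log n}{n}\Big).$$

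*If $\varphi$ is given, there is an estimate $\hat r_\varphi$, based on the pairs $(\varphi(X_i),Y_i)$, such that*

$$\mathbb E\big(\hat r_\varphi(X)-r_\varphi(X)\big)^2\le Cn^{-2s/(2s+d)}.$$

Thus the $d$-dimensional rate is attained, with $\varphi$ unknown, as soon as $p^m\log n\le n^{d/(2s+d)}$. Neither remainder term can be removed, even if the reduction loses nothing.

**Theorem 4.2.** *Let $p\ge\max(m,d)$ and $n\ge2$. Consider the laws satisfying* (A1) *and* (A2) *for which $r_\varphi=r$ for some polynomial map $\varphi$ of degree at most $m$ and rank at most $d$. Over these laws, the minimax value $\mathcal R_{n,p}$ of $\mathbb E(\tilde r(X)-r(X))^2$ satisfies*

$$c\Big(n^{-2s/(2s+d)}+\min\Big\{1,\frac{p^m}n\Big\}\Big)\le\mathcal R_{n,p}\le C\Big(n^{-2s/(2s+d)}+\frac{p^m\log n}{n}\Big).$$

**Remark 4.3.** *These results concern sample size only. The estimate is not computationally efficient, and the constants given by the proof grow extremely fast with $m$, $d$ and $s$. We do not know whether the logarithm is necessary.*

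## 5 Examples

### 5.1 Lipschitz and composite functions

If $g$ is 1-Lipschitz, then $\|g-P_tg\|_\rho\le C\sqrt t$. To see this, take independent $\xi,\xi'$ of law $\gamma$ and integrate the derivative of $\theta\mapsto g(\xi\cos\theta+\xi'\sin\theta)$ up to $\arccos e^{-t}$. Given the position, this derivative is a centered Gaussian variable of variance at most one.

Next let $g=f\circ\varphi$, where $\varphi\in\mathscr P_m^d$ has components of norm at most one, and $f$ has Hölder norm of order $s$ at most one. Mollifying $f$ at scale $\sqrt t$ with a kernel of high order gives a function $f_t$ with

$$\|f-f_t\|_\infty\le Ct^{s/2},\qquad \|f_t\|_{C^{2\bar s}}\le Ct^{s/2-\bar s}.$$

By the chain rule and (G1),

$$\|(I-P_t)^{\bar s}g\|_\rho\le Ct^{s/2}+t^{\bar s}\|\mathcal L^{\bar s}(f_t\circ\varphi)\|_\rho\le Ct^{s/2}.$$

Hence $cg\in\mathscr B^s$.

### 5.2 A reduced regression function with jumps

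Let $X$ be standard normal in $\mathbb R$, let $r=\tanh$, and let $\varphi(x)=x^3-3x$. As $z$ increases to $2$, the law of $X$ given $\varphi(X)=z$ concentrates at the critical point $-1$. For $z>2$ it is a point mass, whose location tends to $2$ as $z$ decreases to $2$. The link therefore jumps from $r(-1)$ to $r(2)$. Theorem 4.1 still gives the rate $n^{-2s/(2s+1)}$ for every $s$.

### 5.3 Neural networks

The theorem has no analogue for a general class of maps, even one with a single element. Let $j=\lceil\log_2(2n)\rceil\le p$, let $X$ have law $\gamma$, and set

$$\varphi_1(x)=\sum_{i\le j}2^i\max\{-1,\min\{1,4jx_i\}\},\qquad\varphi_2(x)=\min_{i\le j}|x_i|.$$

This is a ReLU network with two outputs and $O(\log n)$ units. Attach a sign $\omega_\sigma$ to each $\sigma\in\{-1,1\}^j$, and define

$$r^\omega(x)=\omega_{\operatorname{sgn}(x_1,\dots,x_j)}\min\Big\{\Big(\varphi_2(x)-\frac1{4j}\Big)_+,\frac1{4j}\Big\}.$$

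This function is 1-Lipschitz. It is a function of $\varphi$, because $\varphi_1$ determines the signs when $\varphi_2>1/(4j)$.

With probability at least $1/4$, we have $\varphi_2(X)\ge1/(2j)$ and no $X_i$ has the same $j$ signs as $X$. Taking the $\omega_\sigma$ independent and uniform shows that every estimate has worst-case risk at least $1/(64j^2)$. The risk is thus at least $c/\log^2n$, even without noise and with $\varphi$ known.

### 5.4 Other designs

Some condition on the design is also needed. We adapt the example of Kupka (1965). Let $m\ge4$, $d\ge2$ and $\nu=\lceil m/2\rceil$. Let $g$ be the odd polynomial with $g(1)=1$ and $g'$ proportional to $(1-x^2)^{\nu-1}$. On $p=j(d-1)$ variables $x_{a,i}$, set

$$\varphi_a(x)=\sum_{i\le j}2^{-i}g(x_{a,i})\quad(a<d),\qquad\varphi_d(x)=\sum_{a,i}(x_{a,i}^2-1)^2 .$$

Let $h=c2^{-j/\nu}$. On $\{\varphi_d<h^2\}$ we have $|g(x_{a,i})-\operatorname{sgn}x_{a,i}|\le Ch^\nu<2^{-j}$, so $\varphi$ determines all the signs. Hence the 3-Lipschitz functions $\omega_{\operatorname{sgn}x}(h-\sqrt{\varphi_d(x)})_+$ are functions of $\varphi$.

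Let $X$ be uniform on $\{-1,1\}^p$ plus Gaussian noise, so small that $\varphi_d(X)\le h^2/4$ with probability at least $1/2$. Let $Y\in\{-1,1\}$, and take the least $j$ with $nh^2\le2^p$. Changing one sign $\omega_\sigma$ changes the law of the sample by a bounded Kullback divergence. Assouad's lemma (Tsybakov, 2009) bounds the minimax risk from below by

$$ch^2\ge c'\,n^{-2/(2+(d-1)\nu)},\qquad\text{with }p=O(\log n).$$

This is slower than the $d$-dimensional rate whenever $(d-1)\nu>d$.

## 6 Proofs

By Lemma 7.1, each $\varphi\in\mathscr F_{m,d}$ has a *normal form* $(\psi,w)$. It consists of polynomials of bounded degree and unit norm, with $\psi$ taking values in $\mathbb R^d$. The map

$$\Theta:=(\psi,\operatorname{sgn}w)$$

generates the same $\sigma$-field as $\varphi$, up to null sets, and

$$\gamma\big(\lambda(D\psi)<x\big)+\gamma\big(\min_i|w_i|<x\big)\le Cx^c\qquad(x>0). \tag{6.1}$$

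We call a map $U:\mathbb R^p\to\mathbb R^q$ *$K$-regular* if $q$ is bounded and $U=G(V)$, where:

* $V$ consists of boundedly many polynomials of bounded degree and norm at most one;
* $G$ is smooth, and its derivatives of orders $1,\dots,K+1$ are bounded.

### 6.1 Proof of Proposition 3.2

We begin with the factorization.

**Proposition 6.1.** *Let $0<\alpha\le1/4$ and $K\ge1$. Let $\delta>0$ be small and put $\eta=\delta^\alpha$. There are a $K$-regular map $U$ and polynomial maps $H,H'$ on $\mathbb R^q$, of bounded degree and with $H$ of rank $d$, such that on an event of $\gamma$-probability at least $1-\delta$,*

$$\Theta=\big(H(U),\operatorname{sgn}H'(U)\big),\qquad\lambda(DU)\ge\eta,\qquad|U|\le1/\eta .$$

**Proof of Proposition 6.1** – Let $M$ be a large integer, chosen at the end. The exponents $b_1,\dots,b_4\ge1$ below do not depend on $M$. Multiplicative constants may depend on $M$, and are absorbed by taking $\delta$ small.

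Apply Lemma 7.2 to $(\psi,w)$ at level $2\eta$, with a large enough exponent. It gives a polynomial map $Q:\mathbb R^p\to\mathbb R^q$ and polynomial maps $H,H'$ such that

$$\psi=H(Q)+e,\qquad w=H'(Q)+e',\qquad\|e\|_2+\|e'\|_2+\gamma\big(\lambda(DQ)<2\eta\big)\le\delta^M .$$

The integer $q$ depends on $M$, but the bound on the degrees of $H$ and $H'$ does not.

*Step 1: the coefficients of $H$ and $H'$.* By (G1), there is a point $x$ at which $\lambda(DQ)\ge2\eta$, and at which $Q$, $H(Q)$, $H'(Q)$ and all their derivatives are bounded. By Taylor's formula they are bounded on the unit ball around $x$. By the inverse function theorem, the image of this ball under $Q$ contains the ball of radius $c\eta^2$ around $Q(x)$. So $H$ and $H'$ are bounded on the latter ball, and their coefficients are at most $\delta^{-b_1}$.

*Step 2: a good event.* By (G1) and (6.1), there is an event $E$ of probability at least $1-\delta$ on which

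$$|Q|,\ \|DQ\|\le\frac1{2\eta},\qquad\lambda(DQ)\ge2\eta,\qquad\lambda(D\psi),\ \min_i|w_i|\ge\delta^{b_2},\qquad|e|,\ |e'|,\ \|De\|\le\delta^{M-1}.$$

We have $D\psi=DH(Q)DQ+De$. So, if $M\ge b_2+2$, then on $E$ the point $Q$ lies in

$$\Omega:=\big\{u:\ |u|\le1/\delta,\ \lambda(DH(u))\ge\delta^{b_2+1}\big\}.$$

In particular, $H$ has rank $d$.

*Step 3: removal of the error $e$.* Multiply $DH^\top(DH\,DH^\top)^{-1}$ by smooth cutoffs in $\delta u$ and in $\delta^{-2b_2-2}DH\,DH^\top$. This gives a smooth matrix field $A$, supported in $\{|u|\le2/\delta\}$, with $DH\,A=I$ on $\Omega$. Consider the equation

$$y=A(u)\big\{v-[H(u+y)-H(u)-DH(u)y]\big\}. \tag{6.2}$$

For $u\in\Omega$, it implies $H(u+y)=H(u)+v$.

For $|v|,|y|\le1$, the derivatives of the right side of (6.2) up to order $K+2$ are at most $\delta^{-b_3}$. The bracket vanishes to second order at $y=0$. Hence, for $|v|\le\delta^{3b_3}$, the right side is a $\frac12$-contraction of the ball $|y|\le2\delta^{2b_3}$. Its fixed point $y(u,v)$ is smooth and satisfies $y(u,0)=0$. Implicit differentiation bounds its derivatives up to order $K+2$ by $\delta^{-b_4}$.

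Fix a smooth, compactly supported map $\tau:\mathbb R^d\to\mathbb R^d$ that equals the identity on the unit ball. Then $Z(u,v):=y(u,\delta^{M-1}\tau(v))$ has $C^{K+1}$ norm at most $C\delta^{M-1-b_4}$. Set

$$U:=Q+Z(Q,\delta^{1-M}e).$$

For $M$ large, $U$ is $K$-regular. On $E$ we have exactly $H(U)=H(Q)+e=\psi$. Also on $E$, the quantities $|U-Q|$, $\|DU-DQ\|$ and $|H'(U)-w|$ are at most $\delta^{M-b}$, with $b$ independent of $M$. Choosing $M>b+b_2+1$ gives all three conclusions. □

**Proof of Proposition 3.2** – Fix $0<\alpha\le1/4$ and apply Proposition 6.1 with $K=\lceil1/\alpha\rceil$. Write $\mathcal H=(H,\operatorname{sgn}H')$ and $B=[-1/\eta,1/\eta]^q$. Suppose first that $|u|\le1$.

Let $\chi$ be the cutoff of Lemma 7.3. Let $f$ and $f_0$ be the densities of $U_*(\chi\,P_tu\,\gamma)$ and $U_*(\chi\gamma)$. Then $|f|\le f_0$, and

$$\big\|\Theta_*(P_tu\,\gamma)-\mathcal H_*(f\mathbf 1_B)\big\|_{TV}\le2\delta. \tag{6.3}$$

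Let $\kappa$ be a smooth, compactly supported kernel on $\mathbb R^q$, with integral one and vanishing moments of orders $1,\dots,K-1$. Write $\kappa_h=h^{-q}\kappa(\cdot/h)$ and take $h=\eta^5\sqrt t$. Lemma 7.3 gives

$$\int|f-f*\kappa_h|\le C\eta^K\le C\delta,\qquad\int|f_0-f_0*\kappa_{\delta^2}|\le C\delta^2\eta^{-4}\le C\delta .$$

We have $|f_0*\kappa_{\delta^2}|\le A:=C\delta^{-2q}$, so the second inequality gives $\int(f_0-A)_+\le C\delta$. Let $\tilde f$ be $f$ truncated to $[-A,A]$, and put $F=\tilde f*\kappa_h$. It follows that

$$\int|f-F|\le C\delta,\qquad|D^jF|\le C_jAh^{-j}\quad\text{for every }j\ge0. \tag{6.4}$$

Since $j$ is unrestricted in (6.4), we may now choose an order that depends on $q$. Apply Lemma 7.5 with

$$R=1/\eta,\qquad\nu=\lceil\eta^{-7}t^{-1/2}\rceil,\qquad K'=\lceil(3q+1)/\alpha\rceil .$$

Its error is at most $C\delta^{-3q}\eta^{K'}\le C\delta$. By (6.3) and (6.4), all the measures $\Theta_*(P_tu\,\gamma)$ with $|u|\le1$ lie within $C\delta$ of one linear space, of dimension at most $C\delta^{-7d\alpha}t^{-d/2}$.

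These measures have norm at most one. By the usual volume bound, they can be divided into at most

$$\exp\big(C\delta^{-7d\alpha}t^{-d/2}\log(1/\delta)\big)$$

sets of diameter $C\delta$. Now $\|E_\varphi g\|_1=\|\Theta_*(g\gamma)\|_{TV}$ for every integrable $g$, and $|E_\varphi P_tu|\le1$. The corresponding sets of functions $E_\varphi P_tu$ therefore have diameter at most $C\sqrt\delta$ in $L^2(\gamma)$.

If only $\|u\|_\rho\le1$, then $\|u\mathbf 1\{|u|>T\}\|_2\le T^{1-\rho/2}$. Take $T=(4/\varepsilon)^{2/(\rho-2)}$ and apply the bounded case to $T^{-1}u\mathbf 1\{|u|\le T\}$, with $\delta=c(\varepsilon/T)^2$. This $\delta$ is a constant times a power of $\varepsilon$ whose exponent depends only on $\rho$. Taking $\alpha$ small enough completes the proof. □

### 6.2 Proof of Theorem 3.1

Let $S_t=I-(I-P_t)^{\bar s}$. Since $P_{2t}=P_t^2$,

$$S_t-S_{2t}=\big[(I+P_t)^{\bar s}-I\big](I-P_t)^{\bar s}.$$

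Both $S_t$ and the bracket are polynomials in $P_t$ without constant term. Put $t_i=2^{-i}$. For every integer $J\ge0$, each $g\in\mathscr B^s$ can therefore be written as

$$g=\sum_{i=0}^JP_{t_i}u_i+(I-P_{t_J})^{\bar s}g,\qquad\|u_i\|_\rho\le C2^{-is/2}.$$

The last term has norm at most $L2^{-Js/2}$. Apply Proposition 3.2 to the $i$-th term, with relative accuracy $2^{-(J-i)s}$ and $\beta=d/(4s)$. The total error is at most

$$L2^{-Js/2}+C\sum_{i\le J}2^{-is/2}2^{-(J-i)s}\le C2^{-Js/2}.$$

The total entropy is at most

$$C\sum_{i\le J}2^{(J-i)d/4}2^{id/2}\le C2^{Jd/2}.$$

Choosing $J$ with $2^{-Js/2}$ of order $\varepsilon$ proves the first bound. The second follows from (2.1), since $E_\varphi\mu\ge1/L$ and $|r_\varphi|\le1$. □

### 6.3 Proof of Proposition 3.3

We first show that, if two normal forms satisfy $\|\psi-\psi'\|_2+\|w-w'\|_2\le\tau\le1$, then

$$\|\Theta_*(g\gamma)-\Theta'_*(g\gamma)\|_{TV}\le C\tau^c\qquad\text{for all }g\in\mathscr B^s. \tag{6.5}$$

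Fix a sign vector $\sigma$. Put $v=g\mathbf 1\{\operatorname{sgn}w=\sigma\}$, and define $v'$ in the same way from $w'$. The signs of $w_i$ and $w_i'$ can differ only if $|w_i|\le\sqrt\tau$ or $|w_i-w_i'|\ge\sqrt\tau$. Hence $\|v-v'\|_1\le C\tau^c$.

Let $\xi,\xi_t$ be jointly Gaussian, each of law $\gamma$, with cross-covariance $e^{-t}I$. Then $\mathbb E|w(\xi)-w(\xi_t)|^2\le Ct$. Jensen's inequality for the spectral measure of $g$ gives

$$\mathbb E|g(\xi)-g(\xi_t)|^2=2\langle g,(I-P_t)g\rangle\le C\langle g,(I-P_t)^{\bar s}g\rangle^{1/\bar s}\le Ct^c.$$

The same argument on signs now yields $\|v-P_tv\|_1\le Ct^c$.

Apply Lemma 7.3 with $U=\psi$ and $\eta=t=\tau^{1/18}$, and use (6.1). The measure $\psi_*(v\gamma)$ is within $C\tau^c$ of a measure whose density $f$ satisfies $\int|\nabla f|\le C\tau^{-1/4}$. Convolution with $\mathcal N(0,\tau I_d)$ therefore moves it by at most $C\tau^c$. The same holds for $\psi'_*(v'\gamma)$. The two convolved measures differ by at most

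$$C\tau^{-1/2}\|\psi-\psi'\|_1+\|v-v'\|_1\le C\tau^c .$$

Summing over $\sigma$ proves (6.5).

Taking the infimum over measurable $f$, we have

$$R(\varphi)=\mathbb EY^2+\inf_{|f|\le1}\Big\{\int f^2\,\mathrm d\Theta_*(\mu\gamma)-2\int f\,\mathrm d\Theta_*(r\mu\gamma)\Big\}.$$

So (6.5) gives $|R(\varphi)-R(\varphi')|\le1/n$ for $\tau=n^{-C}$.

It remains to cover the normal forms. By Lemma 7.1, their components have the form $W\circ\phi$, with $\phi\in\mathscr P_m^{d+1}$ and $W$ of bounded degree. There are at most $(2p)^C$ Hermite coefficients. They lie in $[-1,1]$, and are polynomials of bounded degree in the $D\le Cp^m$ coefficients of $\phi$ and of the $W$'s.

Compare each Hermite coefficient with the points of a grid of $[-1,1]$ of mesh $\tau(2p)^{-C}$. By Warren's bound (1968), $J$ polynomials of bounded degree in $D$ variables have at most $(CJ)^D$ sign patterns. This divides $\mathscr F_{m,d}$ into at most $\exp(Cp^m\log(np))$ groups, within each of which the normal forms are $\tau$-close. Take one map from each group. □

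### 6.4 Proof of Theorem 4.1

Put $(X_{n+1},Y_{n+1})=(X,Y)$, and let $Z_i$ be the sum of (4.1) over $g$. For $|y|\le1$, the function $z\mapsto\exp(-(y-z)^2/8)$ is concave on $[-1,1]$. Hence

$$\big(Y_{i+1}-\hat g_i(X_{i+1})\big)^2\le8\log(Z_i/Z_{i+1}).$$

Sum over $0\le i\le n$, take expectations and use convexity. Since $Z_0\le1$, we get for every $g$

$$\mathbb E\big(Y-\hat r(X)\big)^2\le\mathbb E\big(Y-g(X)\big)^2+\frac{8\log(1/\pi(g))}{n+1}. \tag{6.6}$$

Given $\varphi$, take $\varphi'$ from Proposition 3.3. Let $g$ be the point of the net of $\mathscr M_{\varphi'}$ closest to $r_{\varphi'}$. As $g$ is a function of $\varphi'$ and $\mu\le L$,

$$\mathbb E\big(Y-g(X)\big)^2=R(\varphi')+\mathbb E\big(g(X)-r_{\varphi'}(X)\big)^2\le R(\varphi)+\frac1n+Ln^{-2s/(2s+d)}.$$

Theorem 3.1 and Proposition 3.3 give $\log(1/\pi(g))\le Cn^{d/(2s+d)}+Cp^m\log(np)$. This proves the first claim if $p\le n$, and that claim is trivial if $p>n$.

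For the second claim, run the same rule with $\pi$ uniform on a minimal net of $\mathscr M_\varphi$ of the same radius. The resulting estimate is a function of $\varphi$. Its risk minus $R(\varphi)$ therefore equals $\mathbb E(\hat r_\varphi(X)-r_\varphi(X))^2$, and (6.6) applies. □

### 6.5 Proof of Theorem 4.2

The upper bound follows from Theorem 4.1. For the lower bound, let $X$ have law $\gamma$ and let $Y\in\{-1,1\}$. For regression functions $r,r'$ bounded by $1/2$, the Kullback divergence between the samples is at most $Cn\|r-r'\|_2^2$.

By Section 5.1, the model contains the functions $f(x_1,\dots,x_d)$ with $f$ in a small Hölder ball of order $s$. The classical construction with disjoint bumps gives the first term (Stone, 1982; Tsybakov, 2009).

For the second term, let $D=\binom pm$. The unit ball of $\mathscr P_m$ contains a $\frac12$-separated set of at least $\max(3,2^D)$ polynomials $P$. By (G1), $\|\sin(aP)-aP\|_2\le Ca^3$. So, for a small constant $a$, the functions $\theta\sin(aP)$ are $\theta a/4$-separated. They belong to the model if $\theta\le c$. Fano's lemma with $\theta^2=c\min(1,D/n)$ concludes the proof. □

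## 7 Technical results

The first lemma constructs the normal form. Restriction to a random sphere is a device used by Kane (2017). Kosov and Zhukova (2026) measure nondegeneracy in a related way, through the covariance of monomials in the components of the map.

**Lemma 7.1.** *There is an integer $k=k(m,d)$ with the following property. For each $\varphi\in\mathscr F_{m,d}$ there are $\phi\in\mathscr P_m^{d+1}$ and polynomials $\psi_1,\dots,\psi_d,w_1,\dots,w_k$ of unit norm, each of the form $W\circ\phi$ with $\deg W\le k$, such that* (6.1) *holds and $(\psi,\operatorname{sgn}w)$ generates the same $\sigma$-field as $\varphi$ up to null sets.*

**Proof** – Choose components $\phi_1,\dots,\phi_d$ of $\varphi$ that form a map of rank $d$. They are algebraically independent. Fix $D=D(m,d)$ such that

$$N:=\binom{D+d}{d}>2(mD+1)^{d-1}.$$

Let $\Psi=(\Psi_1,\dots,\Psi_N)$ be an orthonormal basis of the polynomials of degree at most $D$ in $\phi_1,\dots,\phi_d$. We claim that some $d$ of the $\Psi_i$ form a map $\psi$ with

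$$\int\det(D\psi\,D\psi^\top)\,\mathrm d\gamma\ge c. \tag{7.1}$$

Suppose not. Then there is a sequence of examples, with $p$ allowed to vary, along which all these integrals tend to zero. Let $\xi_1,\dots,\xi_N$ be independent with law $\gamma$, and define

$$\Psi^\xi(a)=\Psi\Big(\sum_ia_i\xi_i\Big),\qquad a\in S^{N-1}.$$

This is a random element of a fixed finite-dimensional space of polynomial maps on the sphere. By (G1), a subsequence converges in law, with all moments, to a limit $\Psi^\infty$.

At each $a$, in an orthonormal tangent frame, the mean square of a $d\times d$ minor of $D\Psi^\xi$ is $d!$ times one of the integrals in (7.1). Hence, almost surely, $\Psi^\infty$ has maximal rank $e\le d-1$.

Take a great $e$-sphere through a point of maximal rank, transversal there to the kernel of the differential. Suppose that a linear combination of the components of $\Psi^\infty$ vanishes on it. By the constant rank theorem, the combination vanishes near that point, and so everywhere. The polynomials of degree at most $mD$ on an $e$-sphere form a space of dimension at most $2(mD+1)^e<N$. Thus the components of $\Psi^\infty$ are linearly dependent.

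The determinant of the values of $\Psi^\infty$ at the $N$ coordinate vectors is therefore zero. But along the sequence, orthonormality gives

$$\mathbb E\det\big(\Psi(\xi_1),\dots,\Psi(\xi_N)\big)^2=N!\,.$$

This contradiction proves (7.1).

The field $\mathbb R(\varphi)$ is a finite extension of $\mathbb R(\psi)$, since both have transcendence degree $d$. By the primitive element theorem, there is a linear combination $\phi_0$ of the components of $\varphi$ such that $\varphi$ is a rational function of $(\psi,\phi_0)$. Put $\phi=(\phi_0,\dots,\phi_d)$.

By the constant rank argument above, restriction to a suitable affine $d$-plane is injective on $\mathbb R[\psi,\phi_0]$. So the polynomials of degree at most $j$ in $(\psi,\phi_0)$ span a space of dimension at most $Cj^d$. There are at least $cj^{d+1}$ monomials of that degree. Hence $F(\psi,\phi_0)=0$ for some nonzero polynomial $F$ of bounded degree.

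Let the $w_i$ be the successive derivatives of $F$ in its last variable, evaluated at $(\psi,\phi_0)$. Discard those that vanish identically, normalize the others, and pad the list with the constant $1$. For almost every $x$, the polynomial $F(\psi(x),\cdot)$ is nonzero and no $w_i(x)$ vanishes. By Thom's lemma, the real roots of a nonzero polynomial are distinguished by the signs of its derivatives (Bochnak, Coste and Roy, 1998). Thus $(\psi,\operatorname{sgn}w)$ determines $\phi_0$, and hence $\varphi$, almost everywhere. The converse is clear.

Finally, (6.1) follows from (7.1), (G1), (G2) and the inequality $\det(D\psi\,D\psi^\top)\le\lambda(D\psi)^2\|D\psi\|^{2d-2}$. □

We next quote a result of Kane (2017; Proposition 11 in arXiv:1204.0543). Let $\Pi$ be the orthogonal projection onto $\mathscr P_k\ominus\mathscr P_{k-1}$.

> *Let $P$ have degree $k$ and $\|P\|_2\le1$. Let $\eta,\theta,N>0$, and suppose that $\gamma(|\nabla P|<\eta)>\eta^N$. Then there are at most $C$ pairs of polynomials $A_i,B_i$, of degrees less than $k$ and adding up to $k$, such that $\|A_i\|_2\|B_i\|_2\le C\eta^{-\theta}$ and $\|\Pi(P-\sum_iA_iB_i)\|_2\le C\eta^{1-\theta}$. Here $C$ depends only on $k,\theta,N$.*

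The following consequence is a variant of the decompositions of Kane (2017) and Diakonikolas et al (2024). We prove it in the form that we need.

**Lemma 7.2.** *Fix integers $k\ge0$ and $\ell,M\ge1$. Let $\eta>0$ be small, and let $P\in\mathscr P_k^\ell$ have components of norm at most one. There are $Q\in\mathscr P_k^q$, with $q\le C$ and components of norm at most one, and a polynomial map $H$ of degree at most $2^k$, such that*

$$\|P-H(Q)\|_2\le\eta^M\qquad\text{and}\qquad\gamma\big(\lambda(DQ)<\eta\big)\le\eta^M .$$

**Proof** – We use induction on $k$. For $k=0$, take $Q$ empty, with the convention $\lambda=+\infty$.

For $k\ge1$, we maintain a representation

$$P_j=T\mathbf e_j+G_j(S),\qquad1\le j\le\ell .$$

Here $T:\mathbb R^\ell\to\mathscr P_k\ominus\mathscr P_{k-1}$ is linear, $S$ is a list of elements of $\mathscr P_{k-1}$ of norm at most one, and $\deg G_j\le2$. Initially $T\mathbf e_j=\Pi P_j$. We shall update the representation at most $4\ell(M+2)+1$ times. Throughout, $\|T\|$ and the length of $S$ stay bounded, and the coefficients of $G$ stay below $\eta^{-2}$.

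Apply the induction hypothesis to $S$ at level $\eta^{1/4}$, with a large exponent. Using (G1) for the products, we obtain $Q'$, and $H'$ of degree at most $2^k$, such that

$$\|G(S)-H'(Q')\|_2\le\eta^{M+1},\qquad\gamma\big(\lambda(DQ')<\eta^{1/4}\big)\le\eta^{M+1}.$$

Let $Q''$ list the left singular vectors of $T$ whose singular values exceed $\eta^{M+1}$, and put $Q=(Q'',Q')$. The first conclusion holds for this $Q$. If the second also holds, we stop.

Otherwise, by (G1), the three inequalities

$$\lambda(DQ)<\eta,\qquad\lambda(DQ')\ge\eta^{1/4},\qquad\|DQ\|\le\eta^{-1/8}$$

hold together with probability at least $\eta^M/2$. Using an $\eta^2$-net of the unit sphere of $\mathbb R^q$, we find a fixed unit vector $(a,a')$ such that, with probability greater than $(2\eta)^{M+2q+1}$, they hold together with

$$|\nabla(a\cdot Q''+a'\cdot Q')|<2\eta .$$

In particular $|a'|\eta^{1/4}\le2\eta+|a|\eta^{-1/8}$, which forces $|a|\ge\eta^{3/8}/2$.

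Apply Kane's result to $(a\cdot Q''+a'\cdot Q')/\sqrt q$ with $\theta=1/8$. The polynomial $z=a\cdot Q''/|a|$ has unit norm and satisfies

$$z=\Pi\sum_iA_iB_i+e,\qquad\|e\|_2\le C\eta^{1/2},\qquad\|A_i\|_2\|B_i\|_2\le C\eta^{-1/2}.$$

Since $(I-\Pi)A_iB_i\in\mathscr P_{k-1}$, the difference $z-e$ is a quadratic expression in boundedly many elements of $\mathscr P_{k-1}$. Write $T=T_0+z\otimes v$ with $v=T^*z$. Replace $T$ by $T'=T_0+e\otimes v$, and absorb the difference into $G(S)$.

To bound the number of updates, consider

$$\Delta(T):=\det\big(\eta^{2M+4}I+T^*T\big).$$

Put $\Sigma=\eta^{2M+4}I+T_0^*T_0$ and $\beta=v^\top\Sigma^{-1}v$. Then

$$\Delta(T)=(1+\beta)\det\Sigma,\qquad\Delta(T')\le2^\ell\big(1+\|e\|_2^2\beta\big)\det\Sigma .$$

We have $z=Ty$ for some $y$ with $|y|\le\eta^{-M-1}$. Then $T_0y=0$ and $v\cdot y=1$, so Cauchy–Schwarz gives $1\le\beta\,y^\top\Sigma y\le\beta\eta^2$. Hence

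$$\Delta(T')/\Delta(T)\le2^\ell(\eta^2+C\eta)\le\eta^{1/2}.$$

Initially $\Delta\le2^\ell$, and always $\Delta\ge\eta^{\ell(2M+4)}$. The procedure therefore stops within the announced number of updates. □

The next lemma is the localized integration by parts of Malliavin calculus (see Nualart, 2006).

**Lemma 7.3.** *Let $U$ be $K$-regular and let $0<\eta\le1$. There is a function $0\le\chi\le1$, equal to one where $\lambda(DU)\ge\eta$, with the following property. For $|u|\le1$ and $0<t\le1$, the measure $U_*(\chi\,P_tu\,\gamma)$ has a density $f$, and*

$$\int|D^jf|\le C\big(\eta^4\sqrt t\big)^{-j},\qquad0\le j\le K .$$

**Proof** – Let $\Gamma=DU\,DU^\top$. Take a smooth function $0\le\vartheta\le1$ on symmetric matrices, with bounded derivatives, equal to one if the least eigenvalue is at least $1$ and to zero if it is at most $1/2$. Put $\chi=\vartheta(\Gamma/\eta^2)$. On the support of $\chi$ the map $U$ is a submersion, so all image measures below have densities.

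Let $\zeta$ be a test function, and let $W$ be smooth and supported in the support of $\chi$. Gaussian integration by parts gives

$$\int\partial_i\zeta(U)\,W\,\mathrm d\gamma=\int\zeta(U)\,\mathcal D_iW\,\mathrm d\gamma,\qquad\mathcal D_iW:=-\sum_l\Big(\Gamma^{-1}_{il}W\,\mathcal LU_l+\nabla(\Gamma^{-1}_{il}W)\cdot\nabla U_l\Big).$$

Apply this $j$ times, starting from $W=\chi P_tu$, and recall that $U=G(V)$. The result is a sum of boundedly many products, with factors of four kinds:

* a function of $\Gamma$ that is at most $C\eta^{-4j}$, because each step multiplies by $\Gamma^{-1}$ and differentiates at most once;
* derivatives of $G$ of orders between $1$ and $j+1$;
* polynomials obtained from $V$ by applying $\mathcal L$ and taking inner products of gradients;
* one factor $D^iP_tu[v_1,\dots,v_i]$ with $i\le j$, where the $v_l$ are contractions of derivatives of $V$.

Differentiating the Gaussian kernel bounds the last factor by $Ct^{-i/2}\prod_l|v_l|$. By (G1) and Hölder's inequality, each product has $L^1(\gamma)$ norm at most $C\eta^{-4j}t^{-j/2}$. □

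The *complexity* of a semialgebraic set or map refers to the number of variables, and to the number and degrees of the polynomials that describe it. A continuous map $\Phi$ from $(0,1)^q$ to $\mathbb R^q$ is *cellular* if each $\Phi_i$ depends only on the first $i$ variables and is strictly increasing in the $i$-th.

**Lemma 7.4.** *Let $\Omega\subset(0,1)^q$ and $f:\Omega\to[-1,1]^N$ be semialgebraic, and let $K\ge1$. There are at most $C$ semialgebraic cellular maps $\Phi:(0,1)^q\to\Omega$, of complexity at most $C$, whose images are disjoint and cover $\Omega$ up to a null set, and such that $\Phi$ and $f\circ\Phi$ have $C^K$ norm at most $C$. Here $C$ depends only on $K$ and on the complexity of $\Omega$ and $f$.*

**Proof** – Without disjointness, this is the Yomdin–Gromov lemma in the cellular form proved by Binyamini and Novikov (2021). We obtain disjointness by induction on $q$, the case $q=0$ being trivial.

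Order the charts given by that result, and fix one of them, $\Phi$. Its first $q-1$ components form an injective map $\Phi'$ of $(0,1)^{q-1}$. Let $\zeta$ be the inverse of $\Phi'$.

For $x'$ in the image of $\Phi'$, consider the $\tau\in(0,1)$ for which $\Phi(\zeta(x'),\tau)$ lies in no earlier image. Up to finitely many points, they form a union of boundedly many disjoint open intervals $(a_j(x'),b_j(x'))$. The endpoints are semialgebraic functions on semialgebraic sets $\Omega_j$, all of bounded complexity.

Apply the induction hypothesis to $(\zeta,a_j,b_j)$ on $\Omega_j$. For each resulting chart $\Psi$, take

$$(\xi,\tau)\longmapsto\Phi\Big(\zeta(\Psi(\xi)),\ (1-\tau)\,a_j(\Psi(\xi))+\tau\,b_j(\Psi(\xi))\Big).$$

The first $q-1$ components of this map are $\Psi(\xi)$, so it is cellular. The chain rule gives the bounds on derivatives. The images are disjoint by construction, and they cover almost all of $\Omega$ by Fubini's theorem. □

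**Lemma 7.5.** *Let $H:\mathbb R^q\to\mathbb R^d$ be a polynomial map of rank $d$, let $H'$ be a polynomial map on $\mathbb R^q$, and put $\mathcal H=(H,\operatorname{sgn}H')$. Let $R\ge1$, and let $\nu,K'\ge1$ be integers. There is a linear space $\mathbf V$ of signed measures, of dimension at most $C\nu^d$, with the following property. If $0<h\le1$ and $|D^jF|\le Ah^{-j}$ for $0\le j\le K'$, then*

$$\operatorname{dist}_{TV}\big(\mathcal H_*(F\mathbf 1_{[-R,R]^q}),\mathbf V\big)\le CAR^q\Big(\frac R{h\nu}\Big)^{K'}.$$

*Here $C$ depends only on $q$, $K'$, and the degrees and numbers of components of $H$ and $H'$.*

**Proof** – Choose $q-d$ coordinates $u'$ of $u$ such that the Jacobian determinant of $\Lambda(u)=(H(u),u')$ is not identically zero. By Bézout's theorem, each point has boundedly many regular preimages under $\Lambda$. Order them lexicographically. This splits $[-R,R]^q$, up to a null set, into boundedly many open semialgebraic sets of bounded complexity, on each of which $\Lambda$ is a diffeomorphism onto its image. We split further so that $\operatorname{sgn}H'$ is constant on each set.

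On each image, apply Lemma 7.4 to $R^{-1}\Lambda^{-1}$ with order $K'+1$, after rescaling the coordinates separately so that the image lies in the unit cube. Rescaling does not change the complexity. We obtain boundedly many injective maps

$$\Xi=\Lambda^{-1}\circ\Phi:\ (0,1)^d\times(0,1)^{q-d}\to[-R,R]^q,$$

of $C^{K'+1}$ norm at most $CR$, whose images partition the cube up to a null set.

Since $\Phi$ is cellular, $\mathcal H(\Xi(\zeta,\omega))$ depends on $\zeta$ only. Call it $g_\Xi(\zeta)$. Moreover, $\det D\Xi$ does not change sign. Therefore

$$\mathcal H_*(F\mathbf 1_{[-R,R]^q})=\sum_\Xi(g_\Xi)_*(F_\Xi\,\mathrm d\zeta),\qquad F_\Xi(\zeta):=\pm\int F(\Xi(\zeta,\omega))\det D\Xi(\zeta,\omega)\,\mathrm d\omega .$$

The derivatives of order $K'$ of $F_\Xi$ are at most $CAR^q(R/h)^{K'}$. Let $\mathbf V$ be spanned by the measures $(g_\Xi)_*(P\,\mathrm d\zeta)$, where $P$ is piecewise polynomial of degree less than $K'$ on the grid of mesh $1/\nu$ in $(0,1)^d$. Taylor's formula gives the result, because taking images does not increase total variation. □

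## References

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*. Vol. 50, pp. 285-314.

Binyamini, G. and Novikov, D. (2021). The Yomdin–Gromov algebraic lemma revisited. *Arnold Mathematical Journal*. Vol. 7, pp. 419-430.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

Bogachev, V.I., Kosov, E.D. and Zelenov, G.I. (2018). Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality. *Transactions of the American Mathematical Society*. Vol. 370, pp. 4401-4432.

Cadre, B. and Dong, Q. (2010). Dimension reduction in regression estimation with nearest neighbor. *Electronic Journal of Statistics*. Vol. 4, pp. 436-460.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*. Vol. 8, pp. 233-248.

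Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer, Berlin.

Cook, R.D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *The Annals of Statistics*. Vol. 30, pp. 455-474.

Diakonikolas, I., Kane, D.M., Kontonis, V., Liu, S. and Zarifis, N. (2024). Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. arXiv:2404.00529.

Gaïffas, S. and Lecué, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electronic Journal of Statistics*. Vol. 1, pp. 538-573.

Gromov, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque*. Vol. 145-146, pp. 225-240.

Juditsky, A.B., Lepski, O.V. and Tsybakov, A.B. (2009). Nonparametric estimation of composite functions. *The Annals of Statistics*. Vol. 37, pp. 1360-1404.

Kane, D.M. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *The Annals of Probability*. Vol. 45, pp. 1612-1679.

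Kosov, E. and Zhukova, A. (2026). Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516.

Kupka, I. (1965). Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. *Proceedings of the American Mathematical Society*. Vol. 16, pp. 954-957.

Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. *The Annals of Statistics*. Vol. 41, pp. 221-249.

Lerario, A., Rizzi, L. and Tiberio, D. (2024). Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296.

Li, K.C. (1991). Sliced inverse regression for dimension reduction (with discussion). *Journal of the American Statistical Association*. Vol. 86, pp. 316-342.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*. Second edition. Springer, Berlin.

Paris, Q. (2012). Dimension reduction for regression over a general class of functions. Preprint.

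Paris, Q. (2014). Minimax adaptive dimension reduction for regression. *Journal of Multivariate Analysis*. Vol. 128, pp. 186-202.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*. Vol. 48, pp. 1875-1897.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*. Vol. 10, pp. 1040-1053.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Warren, H.E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*. Vol. 133, pp. 167-178.

Wu, Y. and Maggioni, M. (2026). The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.

Yomdin, Y. (1987). $C^k$-resolution of semialgebraic mappings. *Israel Journal of Mathematics*. Vol. 57, pp. 301-317.
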